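# Diffusing States without an RL Oracle: The Exact Price of Avoiding Compounding Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-matching imitation learning avoids compounding errors using only the expert's states. Its guarantee assumes a reinforcement learning (RL) oracle, which can cost $A^{\Omega(H)}$ episodes with $A$ actions and horizon $H$. We determine what is achievable when episodes are counted. We assume only that the learner has at most $e^{\Lambda}$ policies, whose state distributions are represented by at most $e^{\Lambda}$ score functions. Given $N$ state-only demonstrations from an expert in the class and $M$ reward-free episodes, the minimax squared Hellinger error is

$$\Theta\left(\min\left\{1,\ \Big(1+\frac{H\log A}{\log^2 M}\Big)\frac{\Lambda}{N}\right\}\right)$$

for all $M$ between a fixed polynomial and $e^{\Lambda/6}$. Imitation from states is therefore polynomially learnable under arbitrary dynamics, while removing compounding errors takes $\exp(\Theta(\sqrt{H\log A}))$ episodes.

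We also find the minimax error for experts outside the class, with misspecification measured in any regular $f$-divergence. Preventing misspecification from compounding takes $A^{\Theta(H)}$ trajectories for total variation and Jensen–Shannon, $\exp(\Theta(\sqrt{H\log A}))$ for the diffusion score divergence, and polynomially many for $\chi^2$. One algorithm attains all of these rates. The results are statistical, and the algorithm is not computationally efficient.

## 1 Introduction

An imitator that copies an expert step by step can drift to states where it has no guidance, so its errors compound (Ross & Bagnell, 2010). Inverse RL addresses this by interacting with the environment until the learner's state distribution matches the expert's. The match is usually measured by an $f$-divergence (Ho & Ermon, 2016; Ke et al., 2021) or an integral probability metric (Swamy et al., 2021).

Wu et al. (2025) proposed measuring it with diffusion scores. Their algorithm, SMILING, needs no action labels. With a score class $\mathcal G$, they obtain squared Hellinger error of order $\log|\mathcal G|/N$ plus a misspecification term, and neither term is multiplied by the horizon.

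This guarantee takes the solution of a sequence of RL problems as given. Those problems can be exponentially hard, so the guarantee does not say how much interaction is needed. Nor does it say whether a small diffusion score divergence is easier to exploit than a small value of a discriminator's objective. We therefore ask:

> ***How many episodes does it take to avoid compounding errors, and does the choice of divergence change the answer?***

We answer both parts with an algorithm, FENCE, and a matching lower bound. FENCE uses the demonstrations to build an *envelope*, a measure of bounded mass that dominates most of the expert's state distribution. It then tests proposed state distributions against the flow of probability observed in the environment. Every unsuccessful proposal fills part of the envelope, so there can be few of them. Only the mass outside the envelope compounds.

Two effects determine the rate. With $M$ episodes, the learner can test about $\log_A M$ steps at once. It can also afford an envelope of mass $M^{\Omega(1)}$, which reduces the mass left outside by a factor of $\log M$. Together, **these reduce the compounding factor from $H$ to $H\log A/\log^2M$, and no algorithm does better, even given whole expert trajectories.**

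Under misspecification, the second effect depends on how strongly the divergence penalizes large density ratios. As a result, **misspecification in the diffusion score divergence can be kept from compounding at subexponential cost, whereas misspecification in Jensen–Shannon or total variation cannot.**

## 2 Related Works

**Imitation from States.** Earlier guarantees that count episodes need more than realizability. FAIL (Sun et al., 2019) needs small inherent Bellman error, and Song et al. (2024) assume completeness. MobILE (Kidambi et al., 2021) needs a dynamics model of bounded structural complexity. We use the state-distribution models of Wu et al. (2025), with no value class, dynamics class or structural condition. With action labels, Foster et al. (2024) obtain a horizon-free Hellinger rate without interaction. We quantify the loss from removing those labels.

**Interaction and Compounding Errors.** Swamy et al. (2023) show that standard inverse RL can take exponentially many episodes. They obtain polynomial interaction, with compounding errors, by resetting to expert states. Espinosa-Dice et al. (2025) avoid compounding under misspecification using resets and policy completeness. Rohatgi et al. (2025) trade computation against error amplification in behavioral cloning. Krishnamurthy et al. (2025) and Li (2026) study what resets allow in policy learning. We use no resets and obtain the joint dependence on demonstrations, episodes and misspecification.

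**Density Models and Coverage.** Our flow tests are closest to the clipped occupancies of Huang et al. (2023), who assume low-rank dynamics. Amortila et al. (2024) use density ratios together with coverability and value realizability. Van der Laan & Kallus (2026) estimate occupancy ratios offline without completeness. Chen et al. (2025) showed that uncovered mass decreases with the logarithm of the allowed density ratio, which is the source of one of our logarithms.

We also borrow the following tools:

- optimistic elimination (Jiang et al., 2017) and potential arguments for coverability (Xie et al., 2023);
- Scheffé sets (Devroye & Lugosi, 2001) and importance sampling of action sequences (Kearns et al., 1999);
- a weight-boosting rule like that of Joshi et al. (2025);
- for lower bounds, unseen contexts (Rajaraman et al., 2020) and locks with hidden decoders (Sekhari et al., 2021; Jia et al., 2023).

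The new feature of our lock is that every policy's state distribution is independent of the decoder.

## 3 Preliminaries

### 3.1 Markov Decision Processes

We consider an MDP with horizon $H\ge2$, $A\ge2$ actions, and unknown initial distribution and transitions. The state includes the step index, so the state space is a disjoint union of layers $\mathcal S_1,\dots,\mathcal S_H$. Write $\mathcal S_{\le m}$ for the union of the first $m$ layers, which is empty if $m\le0$.

Let $d^\pi_h$ be the law of $s_h$ under $\pi$, and let $d^\pi=\frac1H\sum_h d_h^\pi$. A cost $c:\mathcal S\to[0,1]$ gives the value $V^\pi=H\,\mathbb E_{d^\pi}c$.

For a nonnegative measure $u$, write $|u|$ for its mass. The operations $\wedge$, $\vee$ and $(\cdot)_+$ act on densities. For distributions,

$$\mathrm{TV}(p,q)=|(p-q)_+|,\qquad D_{\rm H}^2(p,q)=\tfrac12\int(\sqrt p-\sqrt q)^2 .$$

We use that $D_{\rm H}$ is a metric and that $D_{\rm H}^2\le\mathrm{TV}$. The notation $\lesssim$ hides universal constants, and $\lesssim_f$ allows them to depend on $f$.

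### 3.2 Imitation Learning

The learner receives $N$ independent state trajectories from an expert $\pi^e$. It then runs $M$ reward-free episodes from the initial distribution and outputs a policy $\hat\pi$. Write $d^e=d^{\pi^e}$.

Our algorithm uses only one uniformly chosen state from each demonstration. Our lower bounds allow the learner to use whole demonstrations and to output any randomized, history-dependent policy.

We measure error by $\mathcal E=D_{\rm H}^2(d^{\hat\pi},d^e)$, which controls every cost at once. With $\sigma^2=\mathrm{Var}_{d^e}(c)\le V^{\pi^e}/H$,

$$V^{\hat\pi}-V^{\pi^e}\le H\big(\sqrt{8\sigma^2\mathcal E}+2\mathcal E\big).\tag{1}$$

To see this, put $p=d^{\hat\pi}$ and $q=d^e$. Integrate $c-\mathbb E_qc$ against $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$, and apply Cauchy–Schwarz.

### 3.3 Diffusion Models and Divergences

For a distribution $p$ on a Euclidean space, let $p_t$ be its law after time $t$ of the Ornstein–Uhlenbeck process. The diffusion score (DS) divergence of Wu et al. is

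$$D_{\rm DS}(p,q)=\frac1T\int_0^T\mathbb E_{p_t}\|\nabla\log p_t-\nabla\log q_t\|^2\,dt .$$

Under standard regularity conditions, $T D_{\rm DS}(p,q)=\mathrm{KL}(p\|q)-\mathrm{KL}(p_T\|q_T)$ (Lyu, 2009; Song et al., 2021). We work with its limit over the whole diffusion, $\mathrm{KL}(p\|q)$, with the learner in the first argument.

A diffusion score determines its distribution. A score class $\mathcal G$ therefore specifies a class $\mathcal P$ of distributions with $|\mathcal P|\le|\mathcal G|$. Our proofs use only $\mathcal P$, and we fix measurable densities of its members with respect to their sum.

Call a convex $f:(0,\infty)\to[0,\infty)$ *regular* if $f(1)=0$ and $f(x)$ is at least a positive constant times $(\sqrt x-1)^2$. Define

$$D_f(p\|q)=\int q\,f(p/q),\qquad \phi(\tau)=f(\tau)/\tau ,$$

with the usual limiting conventions. Total variation, squared Hellinger, Jensen–Shannon, both directions of KL, and $\chi^2$ all have regular generators.

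## 4 Algorithm

The part of the error that compounds is measured by the following quantity, also known as the hockey-stick divergence.

**Definition 1 (Excess Mass).** For $\tau\ge1$, let $\mathrm{Ex}_\tau(p,q)=|(p-\tau q)_+|$.

The algorithm takes a policy class $\Pi$, the class $\mathcal P$, a block length $L\in[H]$, a boost factor $\beta>1$, and tolerances $\eta,\delta\in(0,1)$. Given a bound $C\ge1$ on the envelope's mass, set

$$R=\Big\lceil\frac HL\Big\rceil,\quad K=\Big\lceil\frac{CR}\eta\Big\rceil,\quad \zeta=\frac\eta{KR},\quad n=\Big\lceil\frac{A^{2L}}{\zeta^2}\log\frac{6KH|\Pi||\mathcal P|^3}\delta\Big\rceil .$$

> **Algorithm 1** FENCE (**F**low **E**limination i**N** a **C**overage **E**nvelope)
>
> 1. From the expert states, compute a target $q$ and an envelope $\nu$ of mass at most $C=\beta N^2$.
> 2. Set $\mu^0=0$ and form the initial flow estimate $\hat F_0$.
> 3. For $k=1,\dots,K$, perform Lines 4–7.
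> 4. Choose $(\pi^k,p^k)\in\Pi\times\mathcal P$ to minimize $\mathcal L(p)$ in (2), subject to the tests (4). If no pair passes, choose any pair.
> 5. Fit $\hat d^k\in\mathcal P$ to $n$ independent states from $d^{\pi^k}$, and set $\mu^k=\mu^{k-1}\vee\hat d^k$.
> 6. If $|\nu\wedge\mu^k|-|\nu\wedge\mu^{k-1}|\le C/K$, return $\pi^k$.
> 7. Use $n$ fresh episodes to form $\hat F_k$.

The increments in Line 6 sum to at most $C$, so the algorithm always returns. We now specify each step.

**Target and envelope.** The target $q$ is a robust Hellinger estimate of $d^e$ (Lemma 2). To build the envelope, give each $p\in\mathcal P$ weight one and process the expert states $s^{(1)},\dots,s^{(N)}$ in order. At step $i$:

- let $\nu_i$ be $\beta N$ times the current weighted average of $\mathcal P$;
- multiply by $\beta$ the weight of every $p$ with $p(s^{(i)})>\nu_i(s^{(i)})$.

Finally, set $\nu=\bigvee_i\nu_i$. The objective is

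$$\mathcal L(p)=D_{\rm H}^2(p,q)+R\,|(p-\nu)_+| .\tag{2}$$

**Fitting the learner's states.** Let $\mathcal B$ consist of the sets $\{p'>p\}\cap\mathcal S_{\le m}$ for $p,p'\in\mathcal P$ and $m\in[H]$. Line 5 chooses the member of $\mathcal P$ that minimizes the largest discrepancy from the empirical distribution over $\mathcal B$. The measure $\mu^k$ records which states the learner can already reach.

**Testing flows.** Let $\mathsf F^\pi$ advance a measure by $L$ steps under $\pi$, discarding mass that passes the horizon. Let $b^\pi$ be the restriction of $d^\pi$ to $\mathcal S_{\le L}$. Every Markov policy satisfies

$$d^\pi=b^\pi+\mathsf F^\pi d^\pi .\tag{3}$$

A pair $(\pi,p)$ proposes that $d^\pi=p$. We cannot check (3) for $p$ directly, because we may be unable to reach its states. We can, however, advance the reachable part $p\wedge\mu^{k-1}$ and check that the result fits under $p$:

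$$\hat F_{k-1}(\pi,p,B)\le p(B)+6K\zeta\qquad\text{for all }B\in\mathcal B .\tag{4}$$

Here $\hat F_k(\pi,p,B)$ estimates $\big(b^\pi+\mathsf F^\pi(p\wedge\mu^k)\big)(B)$, as follows.

For $\hat F_0$, draw $h$ uniformly from $[H]$ and act uniformly from the start. Average over $n$ episodes the quantity

$$\mathbf 1\{h\le L,\ s_h\in B\}\prod_{i<h}A\pi(a_i\mid s_i).$$

For round $k$, define the weight

$$w^k_p=\frac{p\wedge\mu^k-p\wedge\mu^{k-1}}{\hat d^k}\in[0,1],$$

with $0/0=0$. Draw $h$ uniformly, run $\pi^k$ until $s_h$, and then act uniformly. Obtain $\hat F_k$ by adding to $\hat F_{k-1}$ the average over $n$ episodes of

$$w_p^k(s_h)\,\mathbf 1\{s_{h+L}\in B\}\prod_{i=h}^{h+L-1}A\pi(a_i\mid s_i),$$

taken to be zero when $h+L>H$. The same episodes serve for every $(\pi,p,B)$.

**Remark 1 (No completeness is needed).** The measure $\mathsf F^\pi(p\wedge\mu^k)$ need not resemble any member of $\mathcal P$. We never fit it, and use it only in a one-sided test.

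## 5 Theoretical Results

We make one assumption.

**Assumption 1.** The learner knows a class $\Pi$ of Markov policies and a class $\mathcal P$ of distributions, each of size at most $e^\Lambda$ with $\Lambda\ge1$. For each $\pi\in\Pi$, some unknown $p^\pi\in\mathcal P$ satisfies $\mathrm{TV}(p^\pi,d^\pi)\le\xi$.

For $\xi=0$, this is the score realizability of Wu et al., required only for policies in $\Pi$. Allowing $\xi>0$ handles infinite distribution classes through covers. Nothing is assumed about the expert. Our first result is an instance-dependent bound, proved in Appendix A.

**Theorem 1.** There is a universal constant $c_0$ for which the following holds. Suppose $M\ge(c_0HAN\Lambda)^{24}$ and Assumption 1 holds with $\xi\le M^{-1/3}$. Set $\beta=M^{1/24}$, $\eta=\delta=1/\beta$ and $L=\min\{H,\lfloor\log_A\beta\rfloor\}$. Then FENCE uses at most $M$ episodes, and for every $\pi\in\Pi$ and $\tau\ge1$,

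$$\mathbb E\,\mathcal E\ \lesssim\ D_{\rm H}^2(d^\pi,d^e)+\frac\Lambda N+\Big\lceil\frac H{\log_AM}\Big\rceil\Big(\mathrm{Ex}_\tau(d^\pi,d^e)+\frac{\tau\Lambda}{N\log M}\Big).$$

This bound is optimal for all regular divergences simultaneously. Let $\mathcal E_f^\star(\epsilon,N,M)$ be the minimax value of $\mathbb E\,\mathcal E$ over instances that satisfy Assumption 1 with $\xi=0$ and have $\min_{\pi\in\Pi}D_f(d^\pi\|d^e)\le\epsilon$. Our main result, proved in Appendix B, determines this value.

**Theorem 2.** Let $f$ be regular and $\epsilon\in[0,1]$. Define

$$\Psi_f=\min\left\{1,\ \epsilon+\frac\Lambda N+\frac H{\log_AM}\,\inf_{\tau\ge2}\Big(\frac\epsilon{\phi(\tau)}+\frac{\tau\Lambda}{N\log M}\Big)\right\}.$$

(a) If $M\ge(c_0HAN\Lambda)^{24}$, then $\mathcal E_f^\star\lesssim_f\Psi_f$. FENCE attains this without knowing $f$ or $\epsilon$.

(b) If $\max\{A,H\}\le M\le e^{\Lambda/6}$, then $\mathcal E_f^\star\gtrsim_f\Psi_f$.

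Some upper limit on $M$ is needed in (b), since a sufficiently large budget lets the learner try every policy. The following corollaries are proved in Appendix C.

**The price of avoiding compounding errors.** We first specialize to an expert in the class.

**Corollary 3.** Suppose $\pi^e\in\Pi$, $\xi=0$ and $(c_0HAN\Lambda)^{24}\le M\le e^{\Lambda/6}$. The minimax error is

$$\Theta\left(\min\left\{1,\ \Big(1+\frac{H\log A}{\log^2M}\Big)\frac\Lambda N\right\}\right).$$

Over unknown costs with $V^{\pi^e}=0$, the minimax value of $\mathbb E\,V^{\hat\pi}-V^{\pi^e}$ is $H$ times this rate.

Thus the horizon-free rate $\Lambda/N$ becomes attainable when $\log M$ reaches order $\sqrt{H\log A}$. With action labels, behavioral cloning attains $\Lambda/N$ without any episodes (Foster et al., 2024). Under polynomial interaction, removing the labels therefore costs a factor of $H$ in demonstrations, up to logarithms.

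**Comparing divergences.** The growth of $\phi$ determines how expensive it is to keep misspecification from compounding.

**Corollary 4.** Let $\epsilon\in(0,1]$, and let $S_f$ be the least $S\ge2$ with $\phi(S)\log_AS\ge H$. Then $\mathrm{poly}(S_f,H,A,\Lambda,1/\epsilon)$ demonstrations and episodes suffice for error $O_f(\epsilon)$. Conversely, if $N,M\le S$ and $\max\{A,H\}\le S\le e^{\Lambda/6}$, then

$$\mathcal E_f^\star\gtrsim_f\min\Big\{1,\frac{H\epsilon}{\phi(S)\log_AS}\Big\}.$$

| Measure of misspecification | Growth of $\phi(\tau)$ | Threshold $S_f$ |
|---|---|---|
| TV, Jensen–Shannon, squared Hellinger, forward KL | bounded | $A^{\Theta(H)}$ |
| Diffusion score (reverse KL) | $\log\tau$ | $\exp(\Theta(\sqrt{H\log A}))$ |
| $\chi^2$ | $\tau$ | $O(H\log A)$ |

The last row requires only a policy that is close to the expert in $\chi^2$ over states. That policy may leave the expert's path and recover many times, and its actions may be entirely different.

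**Replacing the oracle in SMILING.** The interactive phase can also start from a pre-trained diffusion model.

**Corollary 5.** Let Assumption 1 hold with $\xi=0$, and let $q$ be any given distribution. With $e^{5\sqrt{H\log A}}\,\mathrm{poly}(H,A,\Lambda,1/\eta,\log(1/\delta))$ episodes, Lines 2–7 achieve, with probability at least $1-\delta$,

$$\mathcal E\lesssim\mathrm{KL}(d^e\|q)+\min_{\pi\in\Pi}\mathrm{KL}(d^\pi\|q)+\eta .$$

Take $q$ to be the law generated by SMILING's expert score. Under the regularity assumptions of Wu et al., the usual Girsanov bound (Song et al., 2021) controls the two KL terms by their $\epsilon_{\rm score}^2$ and $\epsilon_{\rm mis}$, up to the diffusion time and an exponentially small remainder. This recovers their Hellinger guarantee without an oracle.

**Remark 2 (Which variance).** By (1), each upper bound above gives first- and second-order value bounds. Wu et al. state their second-order bound with the variance of the return in place of $H^2\sigma^2$. That form does not follow from closeness of state distributions.

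For example, let the state carry a fair bit $z$, with cost $z$ in the first half of the episode and $1-z$ in the second. The return is constant. Resetting $z$ to zero at half time with probability $x$ gives $\mathcal E=O(x^2)$ but raises the value by $xH/4$.

## 6 Conclusion

We determined the minimax error of imitation from states when the learner can model its own policies' state distributions. The diffusion score divergence lies strictly between the bounded divergences and $\chi^2$ in the cost of avoiding compounding errors.

Three limitations remain. FENCE searches over $\Pi\times\mathcal P$, and we have not optimized its polynomial factors. Our models include the step index in the state. Finally, the lower bounds concern Assumption 1: they use finite state spaces, whose diffusion scores exist only at positive times, and they do not cover the stronger assumption that a small class represents every policy outside $\Pi$ as well.

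## A Proof of Theorem 1

### A.1 Supporting Lemmas

**Lemma 1.** For regular $f$, the function $\phi$ is positive, continuous and nondecreasing on $(1,\infty)$. Moreover, $D_{\rm H}^2\lesssim_fD_f$, and $\mathrm{Ex}_\tau(p,q)\le D_f(p\|q)/\phi(\tau)$ for $\tau>1$.

*Proof.* Write $\phi(\tau)=\frac{f(\tau)}{\tau-1}\cdot\frac{\tau-1}\tau$. Both factors are positive, continuous and nondecreasing, the first by convexity and regularity. The Hellinger bound is immediate from regularity. On $\{p>\tau q\}$ we have $qf(p/q)\ge p\,\phi(\tau)$, and integrating gives the last claim. ∎

The next lemma is the finite-class case of the Le Cam–Birgé estimator.

**Lemma 2 (Birgé, 2006).** For every finite $\mathcal P$, there is an estimator $q$ such that, given $N$ independent samples from any distribution $d$,

$$\mathbb E\,D_{\rm H}^2(q,d)\lesssim\min_{p\in\mathcal P}D_{\rm H}^2(p,d)+\frac{1+\log|\mathcal P|}N .$$

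**Lemma 3.** The envelope satisfies $|\nu|\le\beta N^2$. For every $p\in\mathcal P$,

$$\mathbb E\,d^e(\{p>\nu\})\le\frac{1+\Lambda}{N\log\beta}.$$

*Proof.* Each $\nu_i$ has mass $\beta N$, which gives the first claim.

By Markov's inequality, the members boosted at step $i$ carry at most a $1/(\beta N)$ fraction of the weight. The total weight therefore grows by a factor of at most $1+1/N$ per step, and ends at most $e|\mathcal P|$. Hence $p$ is boosted at most $(1+\Lambda)/\log\beta$ times.

Since $\nu_i$ is independent of $s^{(i)}$, the probability that $p$ is boosted at step $i$ is $\mathbb E\,d^e(\{p>\nu_i\})\ge\mathbb E\,d^e(\{p>\nu\})$. Sum over $i$. ∎

### A.2 Statistical Results

In this subsection, fix any distribution $q$ and any measure $\nu$ with $|\nu|\le C$. Assume $\xi\le\zeta$.

**Lemma 4.** With probability at least $1-\delta$, all estimates formed by the algorithm satisfy $\mathrm{TV}(\hat d^k,d^{\pi^k})\le5\zeta$ and

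$$\Big|\hat F_k(\pi,p,B)-\big(b^\pi+\mathsf F^\pi(p\wedge\mu^k)\big)(B)\Big|\le(6k+1)\zeta .$$

*Proof.* There are at most $3KH|\Pi||\mathcal P|^3$ empirical averages. Conditionally on the preceding data, each averages $n$ independent variables in $[0,A^L]$. By Hoeffding's inequality and a union bound, all are within $\zeta$ of their means with probability at least $1-\delta$.

On this event, $p^{\pi^k}$ has empirical discrepancy at most $2\zeta$ over $\mathcal B$, so the minimizer $\hat d^k$ does too. Since $\mathcal B$ contains $\{\hat d^k>p^{\pi^k}\}$, these two distributions are within $4\zeta$ in total variation. This proves the first claim.

The initial average has mean $b^\pi(B)$. The average added in round $j$ has mean $\mathsf F^\pi(w_p^jd^{\pi^j})(B)$. This is the integral of a $[0,1]$-valued function against $d^{\pi^j}$, so it is within $5\zeta$ of $\mathsf F^\pi(w_p^j\hat d^j)(B)$. The second claim follows from $\sum_{j\le k}w_p^j\hat d^j=p\wedge\mu^k$. ∎

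We work on this event for the rest of the subsection.

**Lemma 5.** For every $\pi\in\Pi$, the pair $(\pi,p^\pi)$ passes (4) in every round.

*Proof.* By positivity of $\mathsf F^\pi$ and (3),

$$\big(b^\pi+\mathsf F^\pi(p^\pi\wedge\mu^{k-1})\big)(B)\le\big(b^\pi+\mathsf F^\pi p^\pi\big)(B)\le d^\pi(B)+\zeta\le p^\pi(B)+2\zeta .$$

The estimation error in $\hat F_{k-1}$ is at most $(6K-5)\zeta$. ∎

The next lemma is the key step. A false proposal can pass the tests only if its overlap with the true distribution contains mass that the learner has not yet reached.

**Lemma 6.** If $(\pi,p)$ passes (4) in round $k$, then

$$\mathrm{TV}(d^\pi,p)\le R\Big(\big|(d^\pi\wedge p-\mu^{k-1})_+\big|+12K\zeta\Big).$$

*Proof.* Write $d=d^\pi$, $\mu=\mu^{k-1}$, $r=(d-p)_+$ and $u=(d\wedge p-\mu)_+$. Then

$$d=d\wedge p\wedge\mu+u+r\le p\wedge\mu+u+r .$$

Combining this with (3), Lemma 4 and (4) gives, for all $B\in\mathcal B$,

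$$d(B)\le p(B)+(12K-5)\zeta+\mathsf F^\pi(u+r)(B).$$

Take $B=\{p^\pi>p\}\cap\mathcal S_{\le m}$. This set maximizes $p^\pi-p$ among subsets of $\mathcal S_{\le m}$, so

$$r(\mathcal S_{\le m})\le(p^\pi-p)(B)+\zeta\le(d-p)(B)+2\zeta .$$

Only mass in $\mathcal S_{\le m-L}$ can flow into $B$. Therefore

$$r(\mathcal S_{\le m})\le r(\mathcal S_{\le m-L})+|u|+12K\zeta .$$

Apply this $R$ times, starting from $m=H$, and use $|r|=\mathrm{TV}(d,p)$. ∎

**Lemma 7.** Lines 2–7 use $O\big(A^{2L}C^3R^5\eta^{-5}(\Lambda+\log(CH/(\eta\delta)))\big)$ episodes. With probability at least $1-\delta$,

$$D_{\rm H}^2(d^{\hat\pi},q)\le4\min_{\pi\in\Pi}\mathcal L(d^\pi)+42\eta .$$

*Proof.* The number of episodes is at most $(2K+1)n$, which gives the first claim.

Let $k$ be the round in which the algorithm returns. Pointwise,

$$(d^{\pi^k}\wedge p^k-\mu^{k-1})_+\le(p^k-\nu)_++(d^{\pi^k}-\hat d^k)_++(\hat d^k\wedge\nu-\mu^{k-1})_+ .$$

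The last term equals $\nu\wedge\mu^k-\nu\wedge\mu^{k-1}$, whose mass is at most $C/K$ by Line 6. The middle term has mass at most $5\zeta$. Lemma 6 now gives

$$\mathrm{TV}(d^{\hat\pi},p^k)\le R|(p^k-\nu)_+|+R\,(17K\zeta+C/K)\le R|(p^k-\nu)_+|+18\eta .$$

By the triangle inequality, $D_{\rm H}^2(d^{\hat\pi},q)\le2\mathcal L(p^k)+36\eta$. Finally, for every $\pi\in\Pi$, Lemma 5 gives

$$\mathcal L(p^k)\le\mathcal L(p^\pi)\le2\mathcal L(d^\pi)+(2+R)\zeta\le2\mathcal L(d^\pi)+3\eta .\qquad∎$$

### A.3 Main Proof

Since $\beta\ge c_0HAN\Lambda$, we have $L\ge1$, $A^L\le\beta$, $R\le\beta$, $C\le\beta^3$ and $K\le2\beta^5$. Hence $\zeta\ge\beta^{-8}=M^{-1/3}\ge\xi$, and Lemma 7 applies conditionally on the demonstrations. It uses $O(\beta^{22})$ episodes, which is at most $M$ for large enough $c_0$. Also, $R\lesssim\lceil H/\log_AM\rceil$.

Fix $\pi$ and $\tau$, and let $E=\{p^\pi>\nu\}$. Then

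$$|(d^\pi-\nu)_+|\le\zeta+p^\pi(E)\le2\zeta+\mathrm{Ex}_\tau(d^\pi,d^e)+\tau\,d^e(E).$$

Lemma 3 gives $\mathbb E\,d^e(E)\lesssim\Lambda/(N\log M)$. Lemma 2 gives

$$\mathbb E\,D_{\rm H}^2(q,d^e)\lesssim D_{\rm H}^2(d^\pi,d^e)+\zeta+\Lambda/N .$$

By Lemma 7 and the triangle inequality,

$$\mathbb E\,\mathcal E\lesssim D_{\rm H}^2(d^\pi,d^e)+\mathbb E\,D_{\rm H}^2(q,d^e)+R\,\mathbb E|(d^\pi-\nu)_+|+\eta+\delta .$$

Substitute the preceding bounds and use $R\zeta\le\eta=\delta\le\Lambda/N$. ∎

## B Proof of Theorem 2

Part (a) follows from Theorem 1 and Lemma 1. The ceiling can be removed because the infimum in $\Psi_f$ is $O_f(\epsilon+\Lambda/N)$, as is seen by taking $\tau=2$.

For part (b), it suffices to bound the error below by each of the three summands of $\Psi_f$, capped at one. We begin with the third.

### B.1 Construction

In the instance below, a small fraction of episodes carry a hidden mark and must repeatedly enter a password. Under the expert, the same episodes stay marked throughout, so most demonstrations reveal nothing. Without the password, marks are redrawn in every block, so every episode is repeatedly at risk.

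Set

$$L=\lceil\log_A(2(M+1)H)\rceil,\qquad\Omega=\{0,\dots,A-1\}^L,\qquad J=\Big\lfloor\frac\Lambda{\log(2|\Omega|)}\Big\rfloor .$$

The assumptions on $M$ give $|\Omega|\le4M^3\le M^5$. Hence

$$L\le5\log_AM,\qquad J\ge\max\Big\{1,\frac\Lambda{12\log M}\Big\}.\tag{5}$$

Fix a rational $\alpha\in(0,1/2]$, a number $\tau\in\{1\}\cup[2,\infty)$, and a large even $Y$ such that $\alpha Y$ is an integer. Draw the following hidden parameters uniformly and independently:

- passwords $\theta_1,\dots,\theta_J\in\Omega$;
- a balanced function $v:[Y]\to\{0,1\}$;
- for each layer $h$, a set $Z_h\subset[Y]$ of $\alpha Y$ *marked* labels.

To enter a layer marked is to receive a uniform label from $Z_h$. To enter it unmarked is to receive a uniform label from the complement. Wherever an action is compared with a bit, nonzero actions count as 1.

Each episode has a uniform context $j\in[J]$, which is visible in all its states. The first state shows a uniform label $y$. If the action equals $v(y)$, the episode enters the first block unmarked. Otherwise it enters marked with probability $2\alpha$.

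Blocks have $2L+2$ layers and repeat until the horizon. Each consists of a corridor followed by either a tree or a lane.

1. **Corridor ($L+1$ layers).** Each state shows a label. At position $i\le L$, playing the $i$-th symbol of $\theta_j$ gives a fresh label with the same mark. Any other action gives a uniform label from $[Y]$. From position $L+1$, marked episodes enter the tree and unmarked episodes enter the lane.
2. **Tree ($L+1$ layers).** The state records the actions taken since the root. From the leaf $\theta_j$, the episode enters the next block marked. From any other leaf, it enters a sink for the remaining layers.
3. **Lane ($L+1$ layers).** There are $L$ featureless states, followed by a gate showing a fresh uniform $x\in\{0,1\}^\Omega$. Playing $x(\theta_j)$ enters the next block unmarked. Playing the other bit enters it marked with probability $2\alpha$.

For $\omega\in\Omega^J$, the policy $\pi_\omega$ spells $\omega_j$ in each corridor and tree, plays $x(\omega_j)$ at gates, and plays 0 elsewhere. Let $\Pi$ be the set of these policies.

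If $\tau=1$, the expert is $\pi_\theta$. If $\tau\ge2$, the expert differs from $\pi_\theta$ only in the first layer. There it plays $1-v(y)$ with probability $1/(2\tau)$, and $v(y)$ otherwise. In both cases the expert is marked with probability $\alpha/\tau$, keeps its mark, and never reaches the sink.

### B.2 Supporting Lemmas

**Lemma 8.** Assumption 1 holds with $\xi=0$, for a class $\mathcal P$ that does not depend on the hidden parameters.

*Proof.* We claim that under $\pi_\omega$, an episode outside the sink enters every block marked with probability exactly $\alpha$. This holds for the first block because $v$ is balanced. If it holds at the start of a block, the label there is uniform on $[Y]$. It stays uniform throughout the corridor, because the policy's actions do not depend on labels.

If $\omega_j=\theta_j$, the mark never changes, so the claim persists. If $\omega_j\ne\theta_j$, all episodes in the tree sink. Those in the lane play the wrong bit with probability $1/2$, so they are again marked with probability $\alpha$.

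Thus every corridor label and every gate vector is uniform. The tree receives an $\alpha$ fraction of the surviving episodes, and the path taken in it is $\omega_j$. The probability of surviving $i$ blocks is $1$ if $\omega_j=\theta_j$, and $(1-\alpha)^i$ otherwise.

Consequently, $d^{\pi_\omega}$ is determined by $\omega$ and the set $\{j:\omega_j=\theta_j\}$. Let $\mathcal P$ contain all such distributions. Both classes have size at most $(2|\Omega|)^J\le e^\Lambda$. ∎

**Lemma 9.** For $\tau\ge2$, we have $D_f(d^{\pi_\theta}\|d^e)\le c_f\,\alpha\,\phi(\tau)$, where $c_f=1+2f(1/2)/\phi(2)$.

*Proof.* The distributions agree on the first layer. On each later layer they mix the same two mutually singular laws, with marked weights $\alpha$ and $\alpha/\tau$ respectively. Since $f$ is convex and nonincreasing on $(0,1]$, the divergence on that layer is

$$\frac\alpha\tau f(\tau)+\Big(1-\frac\alpha\tau\Big)f\Big(\frac{1-\alpha}{1-\alpha/\tau}\Big)\le\alpha\phi(\tau)+f(1-\alpha)\le\alpha\phi(\tau)+2\alpha f(1/2).$$

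Average over layers and use $\phi(\tau)\ge\phi(2)$. ∎

**Lemma 10.** Suppose $H\ge16L$, $\alpha\le\tau J/(2N)$, and $Y$ is sufficiently large. Averaged over the hidden parameters, every learner satisfies

$$\mathbb E\,d^{\hat\pi}(\mathrm{sink})\gtrsim\min\{1,\alpha H/L\}.$$

*Proof.* Treat one run of $\hat\pi$ as episode $M+1$. Fix the random seeds of the learner and of its output policy.

*Step 1: labels carry almost no information.* Generate $v$ and the sets $Z_h$ through independent uniform permutations of $[Y]$, one per layer. The environment draws an internal index with a fixed bit or mark, and displays its image under that layer's permutation.

Each index is drawn uniformly from a set of size at least $\alpha Y$. The probability that an index repeats within some layer, across all demonstrations and episodes, is therefore at most

$$\gamma=\frac{H(N+M+1)^2}{\alpha Y}.$$

Until a repeat occurs, each displayed label is uniform among the labels not yet displayed in its layer, whatever the index is. At a cost of $\gamma$ in total variation, we may assume that labels are always displayed in this way. They then reveal nothing about bits or marks. We analyze this idealized process.

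*Step 2: the demonstrations miss the password.* Condition on the context $j$ of the last episode, and on all passwords other than $\theta_j$. Let $G$ be the event that no demonstration is both marked and in context $j$. This event is independent of $\theta$, and

$$\Pr(G)\ge1-\frac{N\alpha}{\tau J}\ge\frac12 .$$

Unmarked demonstrations show only labels, featureless states and uniform gate vectors. Hence, given $G$, the law of the demonstrations does not depend on $\theta_j$.

*Step 3: the episodes miss the password.* Call each complete string of $L$ actions played in a corridor or tree of context $j$ a *guess*. A transcript contains at most $(M+1)H\le|\Omega|/2$ guesses.

Define a reference law $\mathbb Q$ on transcripts by conditioning on $G$ and changing the learner's episodes in context $j$ as follows. Every corridor leads to the tree independently with probability $\alpha$, and every leaf leads to the sink. This law does not depend on $\theta_j$.

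Consider a transcript in which no guess equals $\theta_j$. We claim that its probability, given $G$ and $\theta$, equals its probability under $\mathbb Q$. In context $j$, the only visible transitions that depend on the password or the mark are the exits from corridors and leaves.

- Each leaf in this transcript is wrong, so it leads to the sink.
- Each completed corridor contains a wrong action. The mark at its exit is the one drawn at the last wrong action. That mark is a fresh Bernoulli$(\alpha)$ variable which has affected nothing visible.

All conditional probabilities therefore agree with those of $\mathbb Q$, proving the claim.

*Step 4: the losses accumulate.* Let

$$b=\Big\lfloor\frac{H/2-1}{2L+2}\Big\rfloor\ge\frac H{32L},$$

and let $W$ be the event that the last episode sinks in one of its first $b$ blocks. For every fixed transcript, at least half of all passwords are unguessed. Averaging the claim of Step 3 over $\theta_j$ gives

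$$\Pr(W\mid G)\ge\tfrac12\,\mathbb Q(W)=\tfrac12\big(1-(1-\alpha)^b\big)\ge\tfrac14\min\{1,\alpha b\}.$$

In the original process, therefore, $\Pr(W)\ge\frac18\min\{1,\alpha b\}-\gamma$. On $W$, at least half of the layers are spent in the sink. Take $Y$ large enough that $\gamma\le\frac1{16}\min\{1,\alpha b\}$. ∎

### B.3 Main Proof

**The compounding term.** Suppose first that $H\ge16L$. The expert gives the sink no mass, so $\mathcal E\ge\frac12d^{\hat\pi}(\mathrm{sink})$. A bound averaged over the hidden parameters holds for at least one choice of them. Write

$$a(\tau)=\frac\epsilon{\phi(\tau)},\qquad g(\tau)=\frac{\tau\Lambda}{N\log M}.$$

Take $\tau=1$ and $\alpha=\min\{1/2,J/(2N)\}$. Then $\pi^e\in\Pi$, and Lemma 10 with (5) gives

$$\mathcal E_f^\star\gtrsim\min\Big\{1,\frac H{\log_AM}\,g(1)\Big\}.\tag{6}$$

If $a(2)\le g(2)$, the infimum in $\Psi_f$ is at most $4g(1)$, so (6) suffices.

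Otherwise, continuity gives $\tau>2$ with $a(\tau)=g(\tau)$. The infimum is then at most $2a(\tau)$. Choose a rational $\alpha$ between one half of and all of

$$\min\Big\{\frac12,\ \frac{\tau J}{2N},\ \frac{\epsilon}{c_f\phi(\tau)}\Big\}.$$

Lemma 9 bounds the misspecification by $\epsilon$. Lemma 10 and (5) then give $\mathcal E_f^\star\gtrsim_f\min\{1,Ha(\tau)/\log_AM\}$, as required.

If $H<16L$, then $H/\log_AM\le80$. The compounding term is then $O_f(\epsilon+\Lambda/N)$ and is covered by the next two bounds.

**The term $\Lambda/N$.** Use $J'=\lfloor\Lambda\rfloor$ contexts, each of probability $\alpha'=\min\{1/J',1/(2N)\}$. Put the remaining probability on a dummy context. All later states remember the context and whether the first action was zero.

Let $\Pi$ contain the $2^{J'}$ assignments of a first action in $\{0,1\}$ to these contexts, and let $\mathcal P$ contain their state distributions. Draw the expert uniformly from $\Pi$. Interaction reveals nothing about this draw.

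Each context is absent from the demonstrations with probability at least $1/2$. In that case the learner chooses the wrong bit with probability $1/2$, and then spends $H-1\ge H/2$ layers outside the expert's support. The expected mass outside that support is thus at least $J'\alpha'/8$. Hence

$$\mathbb E\,\mathcal E\ge J'\alpha'/16\gtrsim\min\{1,\Lambda/N\}.\tag{7}$$

**The term $\epsilon$.** Suppose $\epsilon>0$. Keep only the first layer of Section B.1, with one context and $\tau=2$. Send marked episodes to the sink and unmarked episodes to a safe state for all remaining layers. Let $\Pi$ contain only the policy that plays 0, and let $\mathcal P$ contain its state distribution.

As in Lemma 9, the misspecification is at most $c_f\alpha\phi(2)$. We may therefore choose $\alpha\gtrsim_f\epsilon$ while keeping the misspecification at most $\epsilon$.

The expert sinks with probability $\alpha/2$. By Step 1 of Lemma 10, any learner sinks with probability at least $\alpha-\gamma$. For large $Y$, convexity of $x\mapsto(\sqrt x-\sqrt{\alpha/2})^2$ gives

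$$\mathbb E\,\mathcal E\ge\frac{H-1}{2H}\Big(\sqrt{\alpha-\gamma}-\sqrt{\alpha/2}\Big)^2\gtrsim_f\epsilon .$$

Combining the three terms proves (b). ∎

## C Proofs of the Corollaries

**Corollary 3.** For the upper bound, apply Theorem 1 with $\pi=\pi^e$ and $\tau=1$. When $V^{\pi^e}=0$, inequality (1) gives $V^{\hat\pi}\le2H\mathcal E$.

The instances behind (6) and (7) have $\pi^e\in\Pi$, and both arguments bound the learner's mass outside the expert's support from below. Taking the cost to be the indicator of that set gives the lower bound on the value. ∎

**Corollary 4.** For the upper bound, apply Theorem 1 and Lemma 1 with $\tau=S_f$, $N=\lceil HS_f\Lambda/\epsilon\rceil$ and $M=\lceil(c_0HAN\Lambda)^{24}\rceil$. Since $M\ge S_f$, we have $H/\log_AM\le\phi(S_f)$, and every term is $O_f(\epsilon)$.

For the lower bound, more data can only help, so take $N=M=S$ in Theorem 2(b). Considering $\tau\le S$ and $\tau>S$ separately, the infimum in $\Psi_f$ is at least

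$$\min\{\epsilon/\phi(S),\ \Lambda/\log S\}\gtrsim_f\epsilon/\phi(S),$$

because $\Lambda/\log S\ge6$. ∎

**Corollary 5.** Apply Lemma 7 with

$$C=e^{\sqrt{H\log A}},\qquad \nu=Cq,\qquad L=\big\lceil\sqrt{H/\log A}\,\big\rceil\le H .$$

Then $R\le2\log C$ and $A^{2L}C^3\le A^2e^{5\sqrt{H\log A}}$. For KL, we have $\phi(C)=\log C-1+1/C\gtrsim\log C$. Lemma 1 therefore gives $\mathcal L(d^\pi)\lesssim\mathrm{KL}(d^\pi\|q)$. The triangle inequality through $q$ completes the proof. ∎
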